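# On partition matroid interdiction with overlapping groups: treewidth and the size of linear formulations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In partition matroid interdiction, a leader blocks an independent set of one partition matroid, and a follower then collects a heaviest unblocked independent set of another. Ketkov and Prokopyev solved this problem in polynomial time when either partition has a fixed number of groups. We determine how far this extends in terms of the *overlap graph*, which joins two groups if they intersect and neither contains the other. Our main result is an unconditional lower bound on linear formulations of the convex hull of the epigraph of the leader's objective. Fix any bipartite graph $H$ of maximum matching width $\mu\ge1$ and any $\varepsilon>0$. For large $n$, the worst-case formulation size over $n$-element instances with overlap graph contained in $H$ lies between $n^{\mu-\varepsilon}$ and $O(n^{3\mu+1})$. The exponent is therefore proportional to the treewidth of $H$, for every $H$ and without logarithmic loss. For a fixed number of leader's or follower's groups, we determine the exponent up to an additive 2. Assuming FPT $\ne$ W[1], a recursively enumerable class of permitted overlap graphs also admits a polynomial-time algorithm exactly when its treewidth is bounded.

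## 1. Introduction

### 1.1. Motivation and background

The *partition matroid interdiction* (PMI) problem of Ketkov and Prokopyev [13] involves two partitions of a weighted set of $n$ elements. The leader has $k_l$ groups and may block a prescribed number of elements in each. The follower has $k_f$ groups and may then collect a prescribed number of unblocked elements from each. The leader minimizes the collected weight. It is shown in [13] that the problem is strongly NP-hard, but solvable in $O(n^{k_f+1})$ operations by duality and in $O(n^{2k_l+1})$ operations by dynamic programming.

Counting groups does not explain when the problem is easy. For example, it is trivial when the two partitions coincide, however many groups they have. This raises our first question: *which patterns of overlap between the partitions keep the problem tractable?*

The authors of [13] also give a compact single-level integer program and propose cutting-plane methods for it. The strongest possible reformulation is one whose linear relaxation describes the convex hull exactly, so that it remains exact when arbitrary linear blocking costs are added to the objective. Our second question is: *how large must such a formulation be for a given pattern of overlap?*

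### 1.2. Related literature

**Matroid interdiction.** Models with one interdiction budget are studied in, e.g., [5, 24]. Goerigk and Lendl [8] consider robust optimization with a separate uncertainty budget for each group of a partition, and obtain polynomial algorithms for a constant number of groups. We know of no earlier lower bound on formulations of the PMI problem, and of no classification by the way its partitions overlap.

**Treewidth as a limit of tractability.** Under FPT $\neq$ W[1], bounded treewidth characterizes the tractable recursively enumerable classes of constraint graphs for binary constraint satisfaction [11]. Marx [16] quantified this for every class of graphs, with a loss of a logarithmic factor in the exponent. His bound assumes the Exponential Time Hypothesis, which recent preprints report to be false; see [17].

On the polyhedral side, bounded treewidth gives compact formulations [14]. Faenza et al. [7] construct particular 0/1 sets that nearly attain these bounds. Aboulker et al. [1] prove a lower bound exponential in the treewidth for correlation polytopes of graphs in a proper minor-closed class. Our lower bound concerns the PMI problem, and it holds for *each* bipartite graph, with no assumption on degrees or minors.

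**Lower bounds on linear formulations.** We use the factorization theorem of Yannakakis [25] and the hyperplane separation method, as in Rothvoss [21]. Following Göös, Jain and Watson [9], we compose a parity contradiction with two-party gadgets. The principle that large rectangles behave like nonnegative functions of few coordinates comes from [10, 15]; see also [4]. In those works, the gadgets have independent inputs. Here the inputs are the coordinates of a linear code and of its dual, and they are strongly dependent.

### 1.3. Our approach and contributions

We measure an overlap graph $H$ by its maximum matching width $\mu$, which satisfies $\mu\le \operatorname{tw}(H)+1\le3\mu$ [12]. Our results are as follows.

- For every fixed $H$, some instances with overlap graph contained in $H$ require linear formulations of size $n^{\mu-\varepsilon}$ (Theorem 2). This is the main result, and it needs no complexity assumption.
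- Size $O(n^{3\mu+1})$ always suffices, and bounded width gives a polynomial-time algorithm (Theorem 3). Since $\mu\le\min\{k_l,k_f\}$, this includes both polynomial cases of [13], although with larger exponents.
- Unless FPT = W[1], no recursively enumerable class of unbounded treewidth is tractable (Theorem 1). Given our encoding lemma, this is a short consequence of [11].
- The classification would be false for the graph of all intersections between groups, which admits a further polynomial case of unbounded treewidth (Proposition 2).

| Instances | Lower bound on worst-case size | Upper bound on size |
|---|---|---|
| Overlap graph contained in a fixed $H$ | $n^{\mu-\varepsilon}$ | $O(n^{3\mu+1})$ |
| $k_f\ge3$ fixed | $n^{k_f-1-\varepsilon}$ | $O(n^{k_f+1})$ |
| $k_l\ge2$ fixed | $n^{k_l-\varepsilon}$ | $O(n^{k_l+2})$ |

*Table 1: Size of linear formulations, for fixed $\varepsilon>0$ and large $n$. The lower bounds concern formulations, not running times.*

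The usual way to exploit large treewidth is to route information along paths, which is where the logarithmic loss in [16] arises. We use instead the fact that a capacity constraint *adds* the contributions of all groups that meet it. An instance can therefore encode a generic linear code, whose rank across any cut of $H$ equals the size of a maximum matching in that cut. We then prove a rectangle bound in which the small sides of a tangle take the place of sets with few coordinates.

Section 2 contains the definitions and the lower bounds. Section 3 treats the polynomial cases, and Section 4 concludes.

**Notation.** We write $(r)_+=\max\{r,0\}$ and $\mathrm e(\theta)=\exp(2\pi\sqrt{-1}\,\theta)$. The field with $q$ elements is $\mathbb F_q$. Expectations are taken over uniform distributions.

## 2. General case: problem formulation and lower bounds

### 2.1. Formulations and overlap graphs

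Let $N$ be the ground set, with $|N|=n$ and weights $\beta\in\mathbb R_+^N$. The leader's groups $L_j$ have capacities $l_j$, and the follower's groups $F_k$ have capacities $f_k$. The leader's feasible set is
$$\mathcal I_X=\Big\{x\in\{0,1\}^N:\ \sum_{i\in L_j}x_i\le l_j\ \text{ for all } j\Big\}.$$
The problem is to minimize $\psi(x)$ over $\mathcal I_X$, where $\psi(x)$ adds up, over all $k$, the $f_k$ largest weights of unblocked elements in $F_k$ (all of them if fewer remain). With $\Omega=\{0\}\cup\{\beta_i:i\in N\}$, the dual reformulation of [13, Theorem 2] reads
$$\psi(x)=\sum_k\ \min_{\alpha_k\in\Omega}\Big\{f_k\alpha_k+\sum_{i\in F_k}(\beta_i-\alpha_k)_+(1-x_i)\Big\}.\tag{1}$$
We call $\alpha_k$ the *threshold* of $F_k$. Let
$$Q=\operatorname{conv}\{(x,z):\ x\in\mathcal I_X,\ z\ge\psi(x)\}.$$
A *linear formulation* is a system of linear equations and inequalities, possibly with additional variables, whose solution set projects onto $Q$. Its *size* is the number of inequalities, and $\operatorname{xc}(Q)$ is the least possible size. A formulation may depend arbitrarily on the instance, including its weights.

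The *intersection graph* joins $L_j$ and $F_k$ if they intersect. The *overlap graph* joins them if, in addition, neither contains the other. We discard its isolated vertices. For example, the instance in Figure 1 of [13] has a 4-cycle as its overlap graph.

Throughout, $H$ is a bipartite graph with at least one edge and no isolated vertices. It has a leader's side $J$ and a follower's side $K$, and we put $V=J\cup K$. An *$H$-instance* is an instance whose overlap graph is a subgraph of $H$, with sides respected. Let $s_H(n)$ be the maximum of $\operatorname{xc}(Q)$ over $H$-instances with at most $n$ elements.

For $S\subseteq V$, let $\lambda(S)$ be the size of a maximum matching among the edges between $S$ and $V\setminus S$. Consider a tree of maximum degree three whose leaves are the vertices of $H$. Each tree edge splits $V$ into two sets, and the width of the tree is the largest value of $\lambda$ on these sets. The *maximum matching width* $\mu$ of $H$ is the least width of such a tree. We use two descriptions of it.

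**Layouts** [12, Theorem 3.5]. A *layout of load $w$* consists of a tree $T$ of maximum degree three and subtrees $T_v$, $v\in V$, each with at least one edge. The subtrees of adjacent vertices must share a node, and every edge of $T$ must lie in at most $w$ subtrees. Such a layout exists if and only if $\mu\le w$. For fixed $w$, one with $O(|V|)$ nodes can be found in polynomial time [12, 18]. Since layouts can be joined at their leaves, $\mu$ is attained by a connected component of $H$.

**Tangles** [20]; see also [18]. The function $\lambda$ is symmetric and submodular [22]. If $\mu\ge2$, the tangle duality theorem therefore gives a family of subsets of $V$, called *small*, with the following properties:

- (T1) If $\lambda(S)<\mu$, then $S$ or $V\setminus S$ is small.
- (T2) No three small sets, not necessarily distinct, cover $V$.
- (T3) No set $V\setminus\{v\}$ is small.

In particular, the empty set and all singletons are small.

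### 2.2. An encoding lemma and proof of hardness

Let $q\ge2$. For each edge $jk$ of $H$, let $\varphi_{jk}:\{0,\dots,q-1\}\to\mathbb Z_+$ be strictly increasing, with $\varphi_{jk}(0)=0$. For $t\in\{0,\dots,q-1\}^K$, put
$$c_k(t)=t_k\quad(k\in K),\qquad c_j(t)=\sum_{k:\,jk\in E(H)}\varphi_{jk}(t_k)\quad(j\in J).$$
For each $j$, let $R_j$ be a nonempty set of integers between $0$ and $\max_t c_j(t)$. Call $t$ *valid* if $c_j(t)\in R_j$ for all $j\in J$.

**Lemma 1.** *One can construct an $H$-instance and a number $z_0$ with the following properties. The instance has $n\le2\sum_{jk}\varphi_{jk}(q-1)$ elements, integer weights at most $n$, and all follower's capacities equal to one. Moreover:*

*(i) We have $\psi(x)\ge z_0$ on $\mathcal I_X$. The decisions attaining equality are in bijection with the valid vectors $t$, and we denote them by $x(t)$.*

*(ii) For any real functions $h_v$, $v\in V$, some affine function of $x$ equals $\sum_v h_v(c_v(t))$ at every $x(t)$.*

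*Proof.* Every follower's group is divided into nonempty *levels*. For $k\in K$, the group $F_k$ has levels $1,\dots,q-1$. For each neighbor $j$ of $k$, level $s$ contains $\varphi_{jk}(s)-\varphi_{jk}(s-1)$ elements that belong to $L_j$.

For $j\in J$, list $R_j$ as $r_0>r_1>\cdots$ and put $b_j=r_0$. We add a *private* follower's group inside $L_j$, whose level $s\ge1$ has $r_{s-1}-r_s$ elements. Its first $s$ levels thus have $b_j-r_s$ elements. The group is omitted if $|R_j|=1$. Private groups overlap nothing, so this is an $H$-instance, and the bound on $n$ holds.

Set $l_j=|L_j|-b_j\ge0$ and $z_0=\sum_jb_j$. The weight of an element is the number of elements of its follower's group that lie on its level or below.

From each of its groups, the follower collects at least the number of unblocked elements in that group. Equality holds exactly when these elements form a possibly empty union of initial levels. Hence
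$$\psi(x)\ \ge\ \sum_{i\in N}(1-x_i)\ \ge\ \sum_j b_j=z_0.$$
Suppose that the first inequality is tight. Let $t_k$ be the number of unblocked levels in $F_k$, and let $s$ be that number for the private group of $j$. Then $L_j$ has $c_j(t)+b_j-r_s$ unblocked elements. The second inequality is tight exactly when this equals $b_j$ for every $j$, that is, when $c_j(t)=r_s$. This proves (i).

For an element $i$ on level $s$, the value $1-x_i(t)$ indicates whether at least $s$ levels of its group are unblocked. Every function of the number of unblocked levels is thus affine in $x(t)$. These numbers determine $c_k(t)$ for the groups $F_k$ and $c_j(t)$ for the private groups, which proves (ii). $\square$

**Theorem 1.** *Let $\mathcal H$ be a recursively enumerable class of bipartite graphs of unbounded treewidth. Unless FPT = W[1], no polynomial-time algorithm solves the PMI problem on all $H$-instances with $H\in\mathcal H$. This holds even for unit follower's capacities and integer weights at most $n$.*

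*Proof.* We use the following theorem [11]; see [16] for this form. If $\mathcal G$ is a recursively enumerable class of unbounded treewidth and FPT $\ne$ W[1], then binary constraint satisfaction with constraint graphs in $\mathcal G$ is not fixed-parameter tractable in the number of variables.

Consider the subgraphs $H'$ of members of $\mathcal H$ that have maximum degree at most three and no isolated vertices. By the grid theorem [19], they include arbitrarily large subdivided walls, and so have unbounded treewidth. Let $G(H')$ join two vertices on the follower's side of $H'$ whenever they have a common neighbor.

The neighborhood of each leader's vertex is a clique of $G(H')$, so it lies in a bag of any tree decomposition. Attaching one new bag for each leader's vertex shows that $\operatorname{tw}(H')\le\operatorname{tw}(G(H'))+1$. The graphs $G(H')$ therefore form a recursively enumerable class $\mathcal G$ of unbounded treewidth.

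Take a constraint satisfaction instance with graph $G\in\mathcal G$ and domain $\{0,\dots,q-1\}$, where $q\ge2$. By enumeration, find $H'$ with $G(H')=G$, in time depending only on $G$. Give the at most three edges at each leader's vertex $j$ the functions $s$, $qs$ and $q^2s$. Then $c_j(t)$ encodes the values of the neighbors of $j$ in base $q$.

Let $R_j$ consist of the encodings that satisfy all constraints among these neighbors, and reject if some $R_j$ is empty. By Lemma 1, the instance is satisfiable exactly when a PMI instance with $O(|V(G)|q^3)$ elements has optimal value $z_0$. A polynomial-time algorithm for the latter would give a fixed-parameter algorithm for the former. $\square$

### 2.3. Proof of the lower bound on linear formulations

**Theorem 2.** *Let $H$ have maximum matching width $\mu$, and let $\varepsilon>0$. For all sufficiently large $n$,*
$$s_H(n)\ge n^{\mu-\varepsilon}.$$

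For $\mu=1$, take one group for each player and let the leader block any subset. Then $Q$ projects onto a cube with $2^n$ vertices, so $\operatorname{xc}(Q)\ge n$.

From now on, $\mu\ge2$ and $0<\varepsilon<1$. Passing to a component, we assume that $H$ is connected, and we fix a family of small sets satisfying (T1)–(T3). Put
$$m=|V|,\qquad D=m^2,\qquad \delta=\varepsilon/(6m).$$
Implicit constants may depend on $H$ and $\varepsilon$, but not on the prime $q$ introduced below.

**A generic code.** Consider matrices $A=(A_{jk})$ and $W=(W_{jk})$, indexed by $J\times K$ and supported on the edges of $H$. For fixed $W$ and a matching in its support, the corresponding minor of $(W_{jk}A_{jk})$ is a nonzero polynomial in the entries of $A$.

There are finitely many integer matrices $W$ with $|W_{jk}|\le2D$. We can therefore assign positive integers $A_{jk}$ to the edges so that none of the resulting polynomials vanishes. For all sufficiently large primes $q$ and all these $W$, we obtain
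$$\operatorname{rank}_{\mathbb F_q}(W_{jk}A_{jk})=\text{the size of a maximum matching in the support of }W.\tag{2}$$

For $t\in\mathbb F_q^K$ and $u\in\mathbb F_q^J$, define
$$c_k(t)=t_k,\qquad c_j(t)=\sum_kA_{jk}t_k,\qquad c^*_j(u)=u_j,\qquad c^*_k(u)=-\sum_jA_{jk}u_j.$$
Each $a\in\mathbb Z^V$ gives a bilinear form
$$B_a(t,u)=\sum_{v\in V}a_v\,c_v(t)\,c_v^*(u)=\sum_{j,k}(a_j-a_k)A_{jk}\,u_jt_k.\tag{3}$$
It vanishes when $a$ is constant.

**A nonnegative matrix.** Define the angles
$$\omega_v(t,u)=\frac{c_v(t)c_v^*(u)}q+\frac1{2m}\ \in\mathbb R/\mathbb Z.$$
By (3), they satisfy $\sum_v\omega_v=1/2$. Let
$$M(t,u)=\sum_{v\in V}\big(1-\cos2\pi\omega_v\big)-\frac2m.$$
Write $\|\theta\|$ for the distance from $\theta$ to the nearest integer. Then $1-\cos2\pi\theta\ge8\|\theta\|^2$ and $\sum_v\|\omega_v\|\ge1/2$. The Cauchy–Schwarz inequality gives $0\le M\le2m$.

We will show that $M$ is not a sum of few nonnegative rank-one matrices. To do so, we construct a function that correlates negatively with $M$, but is almost nonnegative on every large rectangle.

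**The separating function.** Let $\Lambda$ consist of the vectors $a\in\mathbb Z^V$ that satisfy $|a_v|<D$ for all $v$ and whose support is contained in a small set. Put
$$\chi_a=\mathrm e\Big(\sum_va_v\omega_v\Big),\qquad \kappa_a=\prod_v\Big(1-\frac{|a_v|}D\Big),\qquad \Phi=\sum_{a\in\Lambda}\kappa_a\chi_a.$$
The function $\Phi$ is real, since $\Lambda=-\Lambda$, and it satisfies $|\Phi|=O(1)$. Each $\chi_a$ equals $\mathrm e(B_a/q)$ times a constant of modulus one.

For $S\subseteq V$, define the subspaces
$$C_S=\{t:\ c_v(t)=0\ \text{for all }v\in S\},\qquad C_S^*=\{u:\ c^*_v(u)=0\ \text{for all }v\in S\}.$$
We call their cosets *$S$-cosets*. The next lemma is the point at which the tangle and the code interact.

**Lemma 2.** *Let $S$ be small, and let $a\in\Lambda$ be nonconstant on $V\setminus S$. Let $p$ be the rank of $B_a$ on $C_S\times C_S^*$. If $\lambda(S)+p<\mu$, then there is a small set $S^+\supsetneq S$ such that $\lambda(S^+)\le\lambda(S)+p$ and $a$ is constant on $V\setminus S^+$.*

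*Proof.* Let $A_1=A[J\cap S,\,K\setminus S]$ and $A_2=A[J\setminus S,\,K\cap S]$. The space $C_S$ consists of the vectors supported on $K\setminus S$ that lie in the kernel of $A_1$. Similarly, $C_S^*$ consists of the vectors supported on $J\setminus S$ that lie in the left kernel of $A_2$.

Let $G$ be the submatrix of $((a_j-a_k)A_{jk})$ with rows $J\setminus S$ and columns $K\setminus S$. Then
$$\operatorname{rank}\begin{pmatrix}0&A_1\\A_2&G\end{pmatrix}=\operatorname{rank}A_1+\operatorname{rank}A_2+p=\lambda(S)+p.\tag{4}$$
For the first equality, change bases so that $A_1$ and $A_2$ become identity blocks padded with zeros. Use these blocks to clear the corresponding columns and rows of $G$. What remains of $G$ represents its restriction to the two kernels. The second equality follows from (2).

Let $P_1,\dots,P_r$ be the level sets of $a$ on $V\setminus S$, so that $r\ge2$. The matrix in (4) is supported exactly on the edges joining different parts of the partition $(S,P_1,\dots,P_r)$. By (2), a maximum matching among these edges has size $\lambda(S)+p$. Hence every union $Z$ of parts satisfies
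$$\lambda(Z)\le\lambda(S)+p<\mu.$$

Suppose that every $P_i$ is small. By (T1) and (T2), a union $Z$ of two small sets is small whenever $\lambda(Z)<\mu$. Adding $P_1,\dots,P_r$ to $S$ one at a time would then make $V$ small, contrary to (T2). Thus some $P_i$ is not small. By (T1), the set $S^+=V\setminus P_i$ is small, and it has the required properties. $\square$

We also need Lindsey's inequality. If $B$ is a bilinear form of rank $p$ over $\mathbb F_q$, then all complex functions $g$ and $h$ satisfy
$$\big|\mathbb E\,g(t)h(u)\,\mathrm e(B(t,u)/q)\big|\le q^{-p/2}\big(\mathbb E|g|^2\ \mathbb E|h|^2\big)^{1/2}.\tag{5}$$
It follows from the Cauchy–Schwarz inequality in $u$ and the orthogonality of characters. It also holds on a product of two cosets, with $p$ the rank on the underlying subspaces. Indeed, translation only adds terms that depend on one argument, and these can be absorbed into $g$ and $h$.

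**Lemma 3.** *Let $\mathcal A\times\mathcal B\subseteq\mathbb F_q^K\times\mathbb F_q^J$ have density $\rho\ge q^{-\mu+\varepsilon}$. Then*
$$\mathbb E\big[\Phi\,\mathbf 1_{\mathcal A\times\mathcal B}\big]\ge-O(q^{-\delta})\,\rho.$$

*Proof.* **Step 1: classes of nearly constant density.** We use a standard splitting into nearly uniform parts; compare [2]. For $t\in\mathcal A$ and $S\subseteq V$, let $d_S(t)$ be the multiple of $\delta$ for which the density of $\mathcal A$ in the $S$-coset of $t$ lies in
$$\big(q^{-d_S(t)-\delta},\ q^{-d_S(t)}\big].$$
Since $0\le d_S(t)\le m$, the vectors $(d_S(t))_{S\subseteq V}$ divide $\mathcal A$ into $O(1)$ classes. Divide $\mathcal B$ in the same way.

It suffices to prove the bound, with the same $\rho$, for each product $\mathcal A'\times\mathcal B'$ of two classes. Denote their vectors by $d'(S)$ and $d''(S)$, and put $d=d'+d''$. Since $\rho\le q^{-d(\emptyset)}$, we have $d(\emptyset)\le\mu-\varepsilon$.

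**Step 2: the choice of a small set.** Choose a small set $S$ that minimizes
$$d(S)+\lambda(S)-6\delta|S|.$$
Comparing with the empty set and using $|S|\le m-1$ gives
$$d(S)+\lambda(S)\le\mu-\varepsilon+6\delta(m-1)=\mu-6\delta.\tag{6}$$

Suppose that $a\in\Lambda$ is constant on $V\setminus S$. The constant must be zero, since otherwise two small sets would cover $V$. The terms of $\Phi$ with this property therefore sum to
$$\prod_{v\in S}\ \sum_{|b|<D}\Big(1-\frac{|b|}D\Big)\mathrm e(b\omega_v)=\prod_{v\in S}\frac1D\Big|\sum_{b=0}^{D-1}\mathrm e(b\omega_v)\Big|^2\ \ge0.\tag{7}$$

**Step 3: the remaining terms.** Let $a\in\Lambda$ be nonconstant on $V\setminus S$, and define $p$ as in Lemma 2. Let $\mathcal U$ be a product of two $S$-cosets that meets $\mathcal A'\times\mathcal B'$. We claim that
$$\big|\mathbb E_{\mathcal U}\big[\chi_a\mathbf 1_{\mathcal A'\times\mathcal B'}\big]\big|\le q^{-d(S)-3\delta}.\tag{8}$$

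First suppose that $\lambda(S)+p\ge\mu$. Then (6) gives $p\ge d(S)+6\delta$. The sets $\mathcal A'$ and $\mathcal B'$ have densities at most $q^{-d'(S)}$ and $q^{-d''(S)}$ in the two cosets. Thus (5) bounds the left side of (8) by $q^{-(p+d(S))/2}$, which is sufficient.

Otherwise, take $S^+$ from Lemma 2. Subtracting a constant vector from $a$ does not change $B_a$, so $\chi_a$ is constant on every product of $S^+$-cosets. We may therefore replace $\mathbf 1_{\mathcal A'}$ and $\mathbf 1_{\mathcal B'}$ by their averages $g$ and $h$ over $S^+$-cosets.

We have $0\le g\le q^{-d'(S^+)}$, and the mean of $g$ on the given $S$-coset is at most $q^{-d'(S)}$. Hence the mean of $g^2$ there is at most $q^{-d'(S)-d'(S^+)}$, and the analogous bound holds for $h$. Now (5) bounds the left side of (8) by
$$q^{-(p+d(S)+d(S^+))/2}.$$
The choice of $S$ gives
$$d(S^+)\ge d(S)+\lambda(S)-\lambda(S^+)+6\delta\ge d(S)-p+6\delta,$$
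and (8) follows in this case too.

Finally, the original rectangle $\mathcal A\times\mathcal B$ has density greater than $q^{-d(S)-2\delta}$ in $\mathcal U$. The bound in (8) is thus at most $q^{-\delta}$ times that density. Summing over $\mathcal U$ gives
$$\big|\mathbb E[\chi_a\mathbf 1_{\mathcal A'\times\mathcal B'}]\big|\le q^{-\delta}\rho.$$
There are $O(1)$ vectors $a$, and $0\le\kappa_a\le1$. Together with (7), this proves the lemma. $\square$

**Lemma 4.** *If $M$ is a sum of $r$ nonnegative rank-one matrices, then $r=\Omega(q^{\mu-\varepsilon})$.*

*Proof.* We first compute $\mathbb E[\Phi M]$. Let $a$ be nonconstant, with $|a_v|\le D$ for all $v$. Since $H$ is connected, (2) and (3) show that $B_a\ne0$. Hence $|\mathbb E\chi_a|=q^{-\operatorname{rank}B_a}\le1/q$.

Let $a\in\Lambda$, and let $b$ be zero or a signed unit vector at $v$. The vector $a+b$ cannot be a nonzero constant, because a small set and $\{v\}$ would then cover $V$. Thus $\mathbb E\chi_{a+b}=O(1/q)$ unless $a=-b$. As singletons are small, $-b\in\Lambda$, and we obtain
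$$\mathbb E\Phi=1+O(1/q),\qquad \mathbb E[\Phi\cos2\pi\omega_v]=1-\frac1D+O(1/q).$$
Consequently,
$$\mathbb E[\Phi M]=\frac mD-\frac2m+O(1/q)=-\frac1m+O(1/q).\tag{9}$$

By Lemma 3 and the bound $|\Phi|=O(1)$, *every* rectangle $\mathcal R$ satisfies
$$\mathbb E[\Phi\mathbf 1_{\mathcal R}]\ge-O(q^{-\delta})\,\mathbb E\mathbf 1_{\mathcal R}-O(q^{-\mu+\varepsilon}).$$
Let $M=M_1+\dots+M_r$ be the given decomposition. The entries of $M_i$ are at most $2m$, so $M_i=2m\,g(t)h(u)$ for some $g$ and $h$ with values in $[0,1]$. The product $gh$ is the average of the indicators of the rectangles $\{g>s\}\times\{h>s'\}$ over $s,s'\in[0,1]$. Therefore
$$\mathbb E[\Phi M_i]\ge-O(q^{-\delta})\,\mathbb EM_i-O(q^{-\mu+\varepsilon}).$$
Summing over $i$ and using (9) gives $r\cdot O(q^{-\mu+\varepsilon})\ge1/m-o(1)$. $\square$

*Proof of Theorem 2.* Apply Lemma 1 with $\varphi_{jk}(s)=A_{jk}s$, and let $R_j$ contain all integers from $0$ to $\max_tc_j(t)$. The instance has $O(q)$ elements, and every $t$ is valid. The face of $Q$ defined by $z=z_0$ is the convex hull of the points $(x(t),z_0)$.

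For fixed $u$, the entry $M(t,u)$ is a sum of functions of the individual values $c_v(t)$, read modulo $q$. By Lemma 1(ii), it is the value at $x(t)$ of an affine function $\ell_u$. This function is nonnegative on the face.

Suppose that $Q$ has a formulation with $r$ inequalities. Adding the equation $z=z_0$ gives a formulation of the face. By Farkas' lemma, on its solution set each $\ell_u$ is a nonnegative combination of the $r$ slacks and the constant one. Choose a lift of each point $(x(t),z_0)$ and evaluate these combinations there. This writes $M$ as a sum of at most $r+1$ nonnegative rank-one matrices [25], so Lemma 4 gives $r=\Omega(q^{\mu-\varepsilon})$.

By Bertrand's postulate, for every large $n$ we can choose a prime $q=\Theta(n)$ for which the instance has at most $n$ elements. Running the argument with $\varepsilon/2$ absorbs the constant factor. $\square$

The same matrix gives bounds in terms of the parameters of [13].

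**Corollary 1.** *Fix an integer $h\ge2$ and $\varepsilon>0$. For all large $n$, there are instances with at most $n$ elements and $\operatorname{xc}(Q)\ge n^{h-\varepsilon}$ in each of the following cases:*

*(i) $k_l=h$ and $k_f=3h$;*

*(ii) $k_f=h+1$ and $k_l=2h+\binom h2+1$.*

*Proof.* See the Appendix. $\square$

## 3. Polynomially solvable cases

### 3.1. Dynamic programming over a layout

The following algorithm combines the thresholds and the residual budgets of [13] on a tree. Turning it into a linear program is standard; compare [14].

**Theorem 3.** *Fix $w\ge1$. If the overlap graph is empty or has maximum matching width at most $w$, then $\operatorname{xc}(Q)=O(n^{3w+1})$. Such instances can be solved in polynomial time. Once a layout of load $w$ with $O(n)$ nodes is known, $O(n^{3w+1})$ arithmetic operations suffice.*

*Proof.* We first extend the layout to the intersection graph, starting from a single tree edge if the overlap graph is empty. A group contained in a group of the other player has degree one in the intersection graph. That graph can therefore be built from the overlap graph by successively adding vertices with at most one existing neighbor.

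To add a vertex $v$, subdivide an edge of its neighbor's subtree, or any edge if it has no neighbor. Attach a new leaf edge at the subdivision node, and let $T_v$ be this edge. The load remains at most $w$, and the tree has $O(n)$ nodes.

Root the tree, and assume without loss of generality that $l_j\le n$. Assign each element of $L_j\cap F_k$ to a node of $T_j\cap T_k$. Let $N_s$ be the set of elements assigned to node $s$.

We label each edge of $T_k$ with a threshold in $\Omega$. We label each edge of $T_j$ with an integer in $\{0,\dots,l_j\}$, representing the budget passed down along that edge. At a node $s$ of $T_j$, define the local budget $r_j$ as the incoming budget minus the labels of $j$ on the child edges. The incoming budget is $l_j$ at the top node of $T_j$, and the label on the parent edge at its other nodes.

A *configuration* at $s$ is a choice of all labels on the incident edges such that the labels of each follower's group agree and all local budgets are nonnegative. There are at most $3w$ labels, so there are at most $(n+1)^{3w}$ configurations.

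Given a configuration, a local decision blocks at most $r_j$ elements of each set $L_j\cap N_s$. Its cost is
$$\sum_k\sum_{i\in F_k\cap N_s}(\beta_i-\alpha_k)_+(1-x_i)\ +\sum_{k:\ s\text{ is the top node of }T_k}f_k\alpha_k.\tag{10}$$

Consider configurations that agree on all tree edges. Each $F_k$ receives a single threshold, and the local budgets of $L_j$ sum to $l_j$. The local decisions thus form some $x\in\mathcal I_X$, and their total cost is at least $\psi(x)$ by (1). Conversely, any $x\in\mathcal I_X$ is obtained at cost $\psi(x)$. Take optimal thresholds, and label each edge of $T_j$ with the number of blocked elements of $L_j$ assigned below it.

For each configuration, linear-time selection minimizes (10) in $O(1+|N_s|)$ operations. A recursion from the leaves to the root, indexed by the labels on the parent edge, takes $O(n^{3w+1})$ operations in total.

For the formulation, introduce a probability distribution $(\pi_{s,\sigma})_\sigma$ on the configurations at each node $s$. Require adjacent nodes to induce the same joint distribution on the labels of their common edge. Add vectors $x^{s,\sigma}\in\mathbb R^{N_s}$ with
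$$0\le x_i^{s,\sigma}\le\pi_{s,\sigma},\qquad \sum_{i\in L_j\cap N_s}x_i^{s,\sigma}\le r_j\,\pi_{s,\sigma},\qquad x_i=\sum_\sigma x_i^{s,\sigma}\quad(i\in N_s).$$
Finally, require $z$ to be at least the sum of the costs (10) over all pairs $(s,\sigma)$. In each cost, $x$ is replaced by $x^{s,\sigma}$ and the constant term is multiplied by $\pi_{s,\sigma}$. This system has $O(n^{3w+1})$ inequalities, and its projection contains $Q$.

For the reverse inclusion, take a solution of the system. Sampling from the root downward produces consistent configurations with marginals $\pi$. Each local polytope is a partition matroid polytope and is therefore integral. We can thus sample a local decision with conditional mean $x^{s,\sigma}/\pi_{s,\sigma}$. The result is a random $x'\in\mathcal I_X$ with mean $x$ and with expected value of $\psi(x')$ at most $z$. Hence $(x,z)\in Q$. $\square$

Theorems 1–3 and the inequalities $\mu\le\operatorname{tw}(H)+1\le3\mu$ give the classification.

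**Corollary 2.** *For every $H$ of treewidth $\tau$,*
$$\frac{\tau+1}3\le\liminf_{n\to\infty}\frac{\log s_H(n)}{\log n}\le\limsup_{n\to\infty}\frac{\log s_H(n)}{\log n}\le3\tau+4.$$
*For any class $\mathcal H$, the $H$-instances with $H\in\mathcal H$ have linear formulations of polynomial size if and only if $\mathcal H$ has bounded treewidth. If $\mathcal H$ is recursively enumerable and FPT $\ne$ W[1], the same condition characterizes polynomial-time solvability.*

In the two cases considered in [13], the upper bound can be sharpened.

**Proposition 1.** *For fixed $k_f$, we have $\operatorname{xc}(Q)=O(n^{k_f+1})$. For fixed $k_l$, we have $\operatorname{xc}(Q)=O(n^{k_l+2})$. Moreover, $s_H(n)=O(n^{|J|+3})$ for every fixed $H$.*

*Proof.* See the Appendix. $\square$

The complete bipartite graph with $|J|=h$ and $|K|=2h$ has $\mu=h$, as shown in the Appendix. For these graphs, the exponent lies between $\mu$ and $\mu+3$. The coefficient of $\mu$ in Theorem 2 therefore cannot be increased.

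### 3.2. A case beyond bounded treewidth

An $H$-instance may contain any number of nested groups, and Lemma 1 uses this freedom through its private groups. The next result shows that Theorem 1 would fail without it.

**Proposition 2.** *Suppose that the follower's groups can be colored with two colors so that each leader's group meets at most one group of each color. Then the PMI problem can be solved in polynomial time.*

*Proof.* Let $n_{jk}(r)$ be the number of elements of $L_j\cap F_k$ with weight greater than $r$. For fixed thresholds in (1), the leader blocks the $l_j$ elements of $L_j$ with the largest values $(\beta_i-\alpha_k)_+$. The optimal value is therefore the minimum, over $\alpha\in\Omega^{k_f}$, of
$$\sum_kf_k\alpha_k+\sum_j\int_0^\infty\Big(\sum_kn_{jk}(\alpha_k+s)-l_j\Big)_+\,ds.$$
Each integrand involves at most two thresholds, and these have different colors. It is a convex function of a sum of two nonincreasing functions, so it is supermodular in these thresholds.

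Reverse the order of $\Omega$ for one color. The entire objective becomes submodular on a product of $k_f$ chains, each with at most $n+1$ members. This product is a ring family on at most $nk_f$ elements, so the objective can be minimized in polynomial time [23]. Optimal thresholds then give an optimal decision as described above. $\square$

For example, take a grid, place the follower's groups at its vertices, and place the leader's groups at the midpoints of its edges. These graphs have unbounded treewidth. Proposition 2 solves every instance that has one of them as its *intersection* graph. If nested groups are also permitted, Theorem 1 makes the same family of graphs intractable unless FPT = W[1].

## 4. Conclusion

Bounded treewidth of the permitted overlap graphs is the exact limit for compact linear formulations of the PMI problem. For recursively enumerable classes, it is also the limit for polynomial-time algorithms, assuming FPT $\ne$ W[1]. The polyhedral bound is quantitative and holds graph by graph, with an exponent between $\mu$ and $3\mu+1$. For fixed $k_f\ge3$, the exponent $k_f+1$ obtained from the dual reformulation of [13] can be lowered by at most two.

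Three questions remain open. The first is the exact exponent of $s_H(n)$ for a given $H$. The second is whether Theorem 2 extends to semidefinite formulations, to which our rectangle argument does not apply. The third is a classification by intersection graphs. By Proposition 2, it would have to account for parity as well as treewidth.

## Appendix

**Proof of Corollary 1.** Let $H$ be complete bipartite with sides of sizes $h$ and $2h$. Then
$$\lambda(S)=\min\{|S|,\ |V\setminus S|,\ h\}.$$
Every tree of maximum degree three with $3h$ leaves has an edge with at least $h$ leaves on each side. Hence $\mu=h$.

(i) Take $|J|=h$. The instance in the proof of Theorem 2 has $h$ leader's groups. It has $2h$ follower's groups indexed by $K$ and $h$ private groups.

(ii) Take $|K|=h$, with $A$ and $M$ as in Section 2.3. We eliminate all but one of the private groups by passing to a suitable face.

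Choose an integer $\Gamma$ larger than every entry of $A^\top A$, and set $\gamma_j=1$ for $j\in J$. For each pair $\{k,k'\}\subseteq K$, add a leader's vertex $j$ with
$$c_j(t)=t_k+t_{k'},\qquad \gamma_j=\Gamma-(A^\top A)_{kk'}>0.$$
Add one more leader's vertex, denoted $0$, with $c_0(t)=\sum_kt_k$. Comparing the coefficients of $t_kt_{k'}$ shows that, for suitable constants $\eta_k$,
$$\sum_{j\ne0}\gamma_j\,c_j(t)^2=\Gamma\,c_0(t)^2+\sum_k\eta_k\,t_k^2.\tag{11}$$

Apply the construction of Lemma 1 to these integer linear forms, with $R_j=\{0,\dots,b_j\}$ and $b_j=\max_tc_j(t)$. For every $j\ne0$, give the $b_j$ elements of its private group weight zero, and move them into an arbitrary group $F_k$, $k\in K$. Denote their variables by $x_{j,1},\dots,x_{j,b_j}$. All other weights and all capacities remain unchanged. The new instance has $O(q)$ elements and the stated numbers of groups.

As in Lemma 1, $z$ is at least the number of unblocked elements of positive weight. Consider the face on which this inequality and all leader's capacity constraints are tight. A vertex of this face is specified by a vector $t$ together with, for each $j\ne0$, an arbitrary choice of $c_j(t)$ blocked zero-weight elements in $L_j$. Every function of a single $t_k$, or of $c_0(t)$, is still affine on these vertices.

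At each such vertex,
$$\sum_{j\ne0}\gamma_j\sum_{s=1}^{b_j}(2s-1)x_{j,s}\ \ge\ \sum_{j\ne0}\gamma_j\,c_j(t)^2.$$
Equality holds exactly when, for every $j\ne 0$, the first $c_j(t)$ zero-weight elements are the blocked ones. By (11), the right side is affine in $x$. The inequality therefore defines a smaller face, which has exactly one vertex for each $t$.

On this face, $x_{j,s}$ indicates whether $c_j(t)\ge s$. Hence each column of $M$ is again given by a nonnegative affine function. Lemma 4 and the factorization argument in the proof of Theorem 2 complete the proof. $\square$

**Proof of Proposition 1.** For fixed thresholds, the epigraph of the affine expression in (1) over $\operatorname{conv}\mathcal I_X$ is described by $O(n)$ inequalities. There are at most $(n+1)^{k_f}$ such polyhedra, and they have the same recession cone. Since $Q$ is the convex hull of their union, the disjunctive formulation of Balas [3] has size $O(n^{k_f+1})$.

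For fixed $k_l$, list the elements so that each follower's group is consecutive. Form an acyclic network whose states record the position in the list, the current threshold, and the amounts spent from the $k_l$ budgets. At an element $i\in F_k$, one arc blocks $i$ if the budget permits. Another arc leaves it unblocked at cost $(\beta_i-\alpha_k)_+$. Between follower's groups, the path passes through a state without a threshold, and then chooses the next threshold $\alpha_k$ at cost $f_k\alpha_k$.

The network has $O(n^{k_l+2})$ arcs. Let $x_i$ be the total flow on the arcs that block $i$, and require $z$ to be at least the cost of the flow. By path decomposition and (1), unit flows give a formulation of $Q$; compare [6].

In an $H$-instance, at most $|J|$ leader's groups overlap a follower's group. Every other leader's group is either contained in one follower's group or is a union of follower's groups. We can therefore order the elements so that each of these other groups is also consecutive. They can then share a single budget counter, which is reset after each of them. The network uses $|J|+1$ counters and has $O(n^{|J|+3})$ arcs. $\square$
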